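\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
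\newcommand{\bo}{\mathbf{o}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{Layer-Wise RedEx Is Universal:\\ All of Efficient Learning via Greedy Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RedEx is a deep architecture, introduced by Daniely, Schain and Yehudai, whose layers are trained one at a time by convex programs. It learns some functions that kernel methods cannot, but how much is lost by its greedy training has remained unclear. We show that, given the freedom to choose an input embedding, nothing is lost. For every polynomial-time learning algorithm there is a randomized, data-independent embedding on which layer-wise RedEx matches the error of that algorithm under every distribution, in polynomial time. The training procedure is the original one, with one binary label and the square loss at every layer. If the hypotheses of the algorithm can be evaluated in depth $L$, then $L+2$ layers suffice, however sequential its training is. In particular, RedEx learns parities under every distribution with $\log_2 d-\log_2\log_2 d+O(1)$ layers, which is optimal up to the additive constant.
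\end{abstract}

\section{Introduction}

A kernel method embeds its inputs by a map chosen in advance and then solves one convex program. This makes it easy to analyze, and also limits it: some efficiently learnable classes are out of its reach for every choice of embedding \citep{bendavid,kamath}. Gradient descent on neural networks is at the other extreme. It has no general optimization guarantee, but with a suitable network and initialization it can emulate every efficient learning algorithm \citep{abbesandon,akmss}.

Daniely, Schain and Yehudai \citep{redex} proposed the Reduced Extractor-Expander (RedEx) in order to combine convex training with learned representations. A RedEx layer fits the labels by a quadratic form of bounded trace norm. It keeps the directions used by this form and passes their pairwise products to the next layer. They proved that RedEx can \emph{express} every Boolean circuit. They also proved that it \emph{learns} one family that kernels cannot. That family has uniform inputs and vector-valued labels, which supply each layer with a suitable intermediate target.

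This leaves a large gap between what RedEx expresses and what it is known to learn. The apparent obstacle, pointed out in \citep{redex}, is greediness. Each layer is chosen for its own fit and is never revised, and many targets have no correlation with anything an early layer can compute. Moreover, each program has a unique optimum, so there is no initialization or trajectory through which training could be steered. We therefore ask:
\begin{quote}
\emph{Which learning problems can be solved efficiently by a sequence of convex layers, each of which only tries to fit the label?}
\end{quote}
We allow RedEx an input embedding chosen before the data is seen, as one does for kernels and random features. The answer is then: all problems that can be solved efficiently by any means. Our contributions are the following.
\begin{enumerate}
\item Layer-wise RedEx with one-dimensional output matches any polynomial-time learner, on all distributions simultaneously and with arbitrary label noise (Theorem~\ref{thm:main}). Its power is thus exactly that of polynomial-time learning (Corollary~\ref{cor:pac}).
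\item Greedy training costs only two layers beyond the depth needed to evaluate the learner's hypotheses. For parities, this determines the necessary number of layers up to an additive constant (Theorem~\ref{thm:parity}).
\item Our embedding uses independent random bits for each input. If the input distribution has no heavy atoms, one random feature map, drawn once, is enough (Corollary~\ref{cor:hash}).
\end{enumerate}
Like the universality theorems for gradient descent, ours describes the power of a training method. The embedding is engineered, the polynomials have large degree, and the programs are solved to polynomially many bits of accuracy. We make no claim about RedEx on raw inputs.

\subsection{Related Works}

\paragraph{Universality of training methods.}
The closest results are those of Abbe and Sandon \citep{abbesandon} and Abbe et al.\ \citep{akmss}, from whom we take the notion of universality. They compile a learner into a network and use many gradient steps to write examples into its weights. Goel et al.\ \citep{goel} obtain a related result for recurrent convolutional networks, and Chatziafratis et al.\ \citep{crw} encode computations in the iterates of online gradient descent. In our setting each layer is set once, to a global optimum, and the result holds for every sufficiently accurate solver.

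\paragraph{Layer-wise learning.}
Positive results for layer-wise training typically assume that the target reveals itself gradually, through a hierarchy of labels \citep{redex,daniely26}, a staircase of Fourier coefficients \citep{staircase,ren}, or low-degree correlations at each level \citep{lofi}. Limitations of layer-wise training are discussed in \citep{allenzhu}, and parities serve as a counterexample to it in \citep[Appendix C.7]{barak}. Our theorem needs no gradual structure.

\paragraph{Distribution-free separations.}
Patel \citep{patel} recently separated distribution-free statistical query learning from fixed representations, and Barzilai \citep{barzilai} did so for a natural gradient-based algorithm. Both give super-polynomial separations for a particular class of DNF formulas. Our construction is less natural, but it covers every efficiently learnable class, including those that are hard for statistical queries \citep{kearns}.

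\paragraph{Techniques.}
We use the classical encoding of circuit evaluation as a linear program \citep{dlr}, and dual certificates for the trace norm as in low-rank recovery \citep{candes}. Describing a set of points by the polynomials that vanish on it also underlies vanishing component analysis \citep{vca}.

\section{Notations and Settings}

Examples are drawn from an arbitrary distribution $\Dcal$ on $\{\pm1\}^d\times\{\pm1\}$. We write $\ell_\Dcal(h)=\E(h(\bx)-y)^2$ and $\err_\Dcal(h)=\Pr(\sign\, h(\bx)\neq y)$. The Frobenius, spectral and trace norms are $\|\cdot\|_\fr$, $\|\cdot\|_\spec$ and $\|\cdot\|_\tr$. For symmetric $A$ we let $|A|=(A^2)^{1/2}$. The set of symmetric matrices of trace norm at most $1$ is $\B$, with the size clear from context. We regard $\bv^{\otimes2}=\bv\bv^\top$ as a vector. A $T$-bit number is an integer multiple of $2^{-T}$ of absolute value at most $2^T$.

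A \emph{quadratic network of depth $L$} is a composition of $L$ maps whose coordinates, called neurons, are homogeneous quadratic polynomials.

\begin{definition}[Learner]\label{def:learner}
A \textbf{learner} of size $T$ and evaluation depth $L\ge1$ consists of:
\begin{enumerate}
\item A Boolean circuit $\Acal$ with at most $T$ wires that maps $n$ examples to a string $\bb\in\{\pm1\}^k$.
\item A quadratic network of depth $L$, with at most $T$ inputs and neurons and with $T$-bit weights, that maps $(1,\bx,\bb)$ to a number $f_\bb(\bx)$.
\end{enumerate}
For every $\bx$ and every output $\bb$ of $\Acal$, we require that all neurons take $T$-bit values and that $|f_\bb(\bx)|\le1$.
\end{definition}

Every polynomial-time algorithm with polynomial-time evaluable hypotheses gives a learner of polynomial size, once its coins are drawn and its predictions are clipped to $[-1,1]$. Indeed, with a neuron that holds the constant $1$, a layer can copy values, take linear combinations, and compute $\mathrm{NAND}(a,b)=(1-a-b-ab)/2$. The depth of the training circuit $\Acal$ is unrestricted.

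\begin{definition}[Tagged embedding]
A \textbf{tagged embedding} is a map $\Phi:\{\pm1\}^d\times\Omega\to\R^N$ together with a distribution on a finite set $\Omega$. Each input $\bx$, in training and in testing, receives an independent tag $\omega$ from this distribution and is replaced by $\Phi(\bx,\omega)$.
\end{definition}

The embedding sees neither the label nor the other examples. For a hypothesis $h(\bx,\omega)$, the quantities $\ell_\Dcal(h)$ and $\err_\Dcal(h)$ include the expectation over the tag.

\section{Universality of Layer-Wise RedEx}

We recall Algorithms 1 and 2 of \citep{redex}, for one output, the square loss and constant parameter $0$. We number the layers $0,\ldots,L+1$ and start from $\bz_0=\Phi(\bx,\omega)$. Given the features $\bz_{t,1},\ldots,\bz_{t,m}$ of the training examples, layer $t$ solves
\begin{equation}\label{eq:layer}
\min_{A=A^\top,\ \|A\|_\tr\le M_t}\quad \frac1m\sum_{i=1}^m\big(\bz_{t,i}^\top A\bz_{t,i}-y_i\big)^2+2\lambda_t\|A\|_\fr^2 .
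\end{equation}
From the solution $A_t$ it forms an extractor $V_t$ with $V_t^\top V_t=|A_t|$, and sets $\bz_{t+1}=(V_t\bz_t)^{\otimes2}$. The output is $h=\bz_{L+1}^\top A_{L+1}\bz_{L+1}$.

The program in \citep{redex} has a second variable $R=V^\top V$, with $-R\preceq A\preceq R$, $\tr(R)\le M_t$ and penalty $\lambda_t(\|R\|_\fr^2+\|A\|_\fr^2)$. In an eigenbasis of $A$ the constraints give $R_{ii}\ge|A_{ii}|$. Hence for $\lambda_t>0$ the optimum has $R=|A|$, and that program coincides with \eqref{eq:layer}.

We call a run \emph{$\eta$-accurate} if each $A_t$ is feasible, its objective value is within $\eta$ of the optimum, and $\|V_t^\top V_t-|A_t|\|_\fr\le\eta M_t$. The exact run is a special case.

\begin{theorem}\label{thm:main}
Given a learner of size $T$ and evaluation depth $L$, and $\epsilon,\delta\in(0,1/2)$, one can construct in time $\poly(T/\epsilon\delta)$ a sample size $m=\poly(T/\epsilon\delta)$, a circuit for a tagged embedding $\Phi$, widths $M_0,\ldots,M_{L+1}$ and an accuracy $\eta>0$ with the following property.

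Let $\Dcal$ be any distribution, and draw $m$ i.i.d.\ examples with their tags. The tags alone select a subsample $S\sim\Dcal^n$. With probability at least $1-\delta$, every $\eta$-accurate run of RedEx with these $L+2$ layers and with $0\le\lambda_t\le\eta/M_t^2$ returns $h$ such that
\[
\ell_\Dcal(h)\le\ell_\Dcal\big(f_{\Acal(S)}\big)+\epsilon .
\]
If the learner's hypotheses are $\{\pm1\}$-valued, then also $\err_\Dcal(h)\le\err_\Dcal(f_{\Acal(S)})+\epsilon$. Such a run can be computed, and its output evaluated, with $\poly(T/\epsilon\delta)$ bit operations.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since an efficient run of RedEx is itself an efficient learning algorithm, we obtain an exact characterization.

\begin{corollary}\label{cor:pac}
A class of Boolean functions is PAC learnable in polynomial time if and only if it is PAC learnable in polynomial time by layer-wise RedEx, with one output, on an efficiently constructible (possibly random) tagged embedding. The same holds for agnostic learning and for learning under any given family of distributions.
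\end{corollary}

\subsection{On the proof of Theorem \ref{thm:main}}

The loss of a layer depends on $A$, but the next layer receives $|A|$. An indefinite form can vanish on all the data while its absolute value retains a great deal of information. Our hidden layers are close to such forms.

The tags assign a small fraction of the examples to \emph{roles}. An example of very large norm acts as a \emph{constraint} $\bz^\top A\bz\approx0$, whatever its label and however often it appears. An example of very small norm acts as a \emph{probe}, which adds a linear term to the objective. A layer therefore maximizes a linear function over a section of the trace norm ball (Section~\ref{sec:linear}). When there is a single probe direction, the labels affect only the sign of the maximizer, and the sign disappears in $|A|$. Relative norms are squared at each layer. We use this as a clock: each role becomes active at a prescribed layer and is negligible afterwards.

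In layer $0$ the section is a linear program that evaluates $\Acal$, and the probes feed it $n$ examples (Section~\ref{sec:first}). The resulting extractor appends the string $\Acal(S)$ to the input. Layers $1,\ldots,L$ are forced to evaluate the hypothesis (Sections~\ref{sec:hidden} and \ref{sec:rigid}). The extractors do not change when all labels are flipped, so we carry one hypothesis for each of the two signs. The last layer is an ordinary regression that chooses between them.

Polynomial depth creates two difficulties. First, every layer must transport the roles of all later layers, so the dimension has to grow additively. Second, an error $e$ in $A$ creates spurious features of size $\sqrt e$, and losing a square root in each layer would require exponentially many bits. Lemma~\ref{lem:rigid} shows that errors in inner products grow only by a fixed factor per layer.

\section{Parities with an Optimal Number of Layers}

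Under the uniform distribution, a parity is uncorrelated with all polynomials of lower degree. It thus offers a greedy method no intermediate targets. Nevertheless, RedEx learns parities with essentially the fewest layers that can represent them.

\begin{theorem}\label{thm:parity}
Let $d\ge4$, and consider the class of all $2^d$ parities on $\{\pm1\}^d$.
\begin{enumerate}
\item On a suitable tagged embedding, layer-wise RedEx with at most $\log_2d-\log_2\log_2d+5$ layers learns this class under every input distribution. It reaches square loss $\epsilon$ with probability $1-\delta$ in time $\poly(d/\epsilon\delta)$.
\item Let $\Phi$ be a possibly random tagged embedding of dimension $N\ge2$. Suppose that for each parity, with probability at least $1/2$, some RedEx with $L'$ layers on $\Phi$ has square loss at most $1/2$ under the uniform distribution. Then $L'\ge\log_2(d-2)-\log_2\log_2N$. For linear predictors on $\Phi$, the same guarantee requires $N\ge2^{d-2}$.
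\end{enumerate}
\end{theorem}

For $N=\poly(d)$ the two bounds on the number of layers differ by a constant. The proof is in Appendix~\ref{app:rest}.

\section{Extensions and Discussion}

\subsection{Embeddings Without Tags}

Tags are needed when the same input appears many times. Otherwise they can be computed from the input, and we obtain a random feature map in the usual sense.

\begin{corollary}\label{cor:hash}
In the setting of Theorem~\ref{thm:main}, one can efficiently sample a polynomial-size circuit $\Phi':\{\pm1\}^d\to\R^N$ with the following property. Suppose that two independent inputs from $\Dcal$ coincide with probability at most $\delta/m^2$. Then the error bounds of the theorem hold for RedEx on $\Phi'$ with probability at least $1-3\delta$, and the law of $S$ is within total variation distance $\delta$ of $\Dcal^n$.
\end{corollary}

The proof is in Appendix~\ref{app:rest}.

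\subsection{One Embedding for All Learners}

The dependence on the learner can be removed by the standard enumeration argument. Fix $c$, and consider the algorithm that runs each of the first $d$ Turing machines for $d^c$ steps and keeps the hypothesis circuit that does best on held-out data. Applying Theorem~\ref{thm:main} to it gives a single family of embeddings. On this family, RedEx competes with every learning algorithm of running time $d^c$, for all sufficiently large $d$.

\subsection{Conclusions and Future Work}

With a free choice of embedding, convexity and greediness do not restrict what can be learned in polynomial time. A lower bound for layer-wise RedEx on an efficiently learnable problem must therefore restrict the embedding, the depth or the numerical precision.

Precision is the most interesting of these. Our widths and feature norms span an exponential range. We do not know whether RedEx with polynomially bounded parameters and inverse-polynomial accuracy can emulate all statistical query algorithms, as gradient descent can \citep{akmss}. We also do not know whether tags can be avoided for distributions with heavy atoms.

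\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The construction has a scale parameter $\theta>0$, which is chosen last. We write $O_*(x)$ for a number, vector or matrix of Euclidean (Frobenius) norm at most $Kx$. Here $K=2^{\poly(T/\epsilon\delta)}$ does not depend on $\theta$, the layer, the sample or the tags. A number is \emph{small} if it is at most $1/K$ for a suitable such $K$. A vector is \emph{tame} if its dimension and the bit length of its entries are $\poly(T/\epsilon\delta)$, again independently of $\theta$.

We identify a quadratic form $F$ with its symmetric matrix, so that $F(\ba)=\inner{F,\ba^{\otimes2}}$. Its \emph{support} is the set of variables that appear in it. Tensors of order four, such as $\ba^{\otimes4}$, are viewed as operators on matrices, and we write $A[Y,Y']=\inner{Y,AY'}$. For symmetric $Y,Y'$, let $Y\odot Y'$ be six times the full symmetrization of $Y\otimes Y'$. Listing the six terms gives
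\begin{equation}\label{eq:sym}
Y\odot Y'=Y\otimes Y'+Y'\otimes Y+N_{Y,Y'},
\end{equation}
where $N_{Y,Y'}(X)=2(YXY'+Y'XY)$ for symmetric $X$, and $N_{Y,Y'}$ vanishes on antisymmetric matrices.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item For symmetric $A,B$ we have $\||A|-|B|\|_\fr\le\|A-B\|_\fr$.
\item Let $X_1,\ldots,X_r$ be polynomially many tame vectors. The nonzero eigenvalues of their Gram matrix are at least $1/K$. Every $X$ in their span can be written as $\sum_i\gamma_iX_i$ with $\sum_i|\gamma_i|=O_*(\|X\|)$, and satisfies $\|X\|=O_*(\max_i|\inner{X,X_i}|)$.
\item Let $(\ba_i)$ be any family of tame vectors, and let $(\bv_i)$ satisfy $|\inner{\bv_i,\bv_j}-\inner{\ba_i,\ba_j}|\le e$ for all $i,j$, with $e$ small. Then there is a linear isometry $E$, defined on $\spn(\ba_i)$, with $E^\top\bv_i=\ba_i+O_*(e)$ and $\|\bv_i-EE^\top\bv_i\|^2=O_*(e)$ for all $i$.
\end{enumerate}
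\end{lemma}

\begin{proof}
(1) If $A,B$ have eigenpairs $(\alpha_i,\bu_i)$ and $(\beta_j,\bv_j)$, then $\|A-B\|_\fr^2=\sum_{i,j}(\alpha_i-\beta_j)^2\inner{\bu_i,\bv_j}^2$. Passing to absolute values does not increase any term.

(2) After scaling by $2^{\poly}$, the Gram matrix is a PSD integer matrix. The product of its nonzero eigenvalues is then a positive integer, and each of them is at most $2^{\poly}$. This gives the eigenvalue bound, and hence the bound on the least-norm coefficients. Finally, $\|X\|^2=\sum_i\gamma_i\inner{X,X_i}$.

(3) Choose a basis among the $\ba_i$, and let $\tilde E$ map it to the corresponding $\bv_i$. By (2), $\tilde E^\top\tilde E=I+O_*(e)$ and $\tilde E^\top\bv_i=\ba_i+O_*(e)$ for all $i$. Take $E=\tilde E(\tilde E^\top\tilde E)^{-1/2}$. The last claim follows from $\|\bv_i\|^2-\|E^\top\bv_i\|^2=O_*(e)$.
\end{proof}

\subsection{Constraints and probes}\label{sec:linear}

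\begin{lemma}\label{lem:linear}
Let $\theta$ be small, let $X_1,\ldots,X_m$ be symmetric matrices, and let $y_i\in\{\pm1\}$. Partition $[m]=I\cup I'$ and put $W=\spn\{X_i:i\in I'\}$. Assume that $X_i=O_*(\theta)$ for $i\in I$, and that
\[
\|A\|_\tr=O_*\Big(\theta\max_{i\in I'}|\inner{A,X_i}|\Big)\qquad\text{for all }A\in W .
\]
Let $\hat A\in\B$ minimize $\sum_i(\inner{A,X_i}-y_i)^2$ over $\B$ up to $O_*(\theta^2)$, and let $G=\theta^{-1}\sum_{i\in I}y_iX_i$. Then $\hat A=A+O_*(\theta)$ for some $A\in\B\cap W^\perp$ that maximizes $\inner{G,\cdot}$ over $\B\cap W^\perp$ up to $O_*(\theta)$.
\end{lemma}

\begin{proof}
Comparison with the zero matrix shows that $\inner{\hat A,X_i}=O_*(1)$ for all $i$. Hence the projection $\hat A_W$ of $\hat A$ on $W$ has trace norm $r=O_*(\theta)\le1$. Let $A^\circ$ be an exact maximizer, and put $\tilde A=\hat A_W+(1-r)A^\circ\in\B$.

The loss terms with $i\in I'$ are the same for $\hat A$ and $\tilde A$. For any $A'\in\B$, the terms with $i\in I$ sum to $|I|-2\theta\inner{G,A'}+O_*(\theta^2)$. Since $G=O_*(1)$, we get
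\[
\inner{G,\hat A}\ge\inner{G,\tilde A}-O_*(\theta)\ge\inner{G,A^\circ}-O_*(\theta).
\]
Now take $A=(\hat A-\hat A_W)/(1+r)$.
\end{proof}

\subsection{Construction of the hidden layers}\label{sec:hidden}

Take two copies of the learner's network and a constant neuron. This gives quadratic maps $q^t:\R^{k_{t-1}}\to\R^{k_t}$, with $k_t\le2T+1$, whose values $\bu_t=q^t(\bu_{t-1})$ satisfy
\[
\bu_0=(1,\bx,\bb^+,\bb^-),\qquad \bu_L=\bg(\bx):=\big(1,f_{\bb^+}(\bx),f_{\bb^-}(\bx)\big).
\]

\paragraph{Padding.}
We extend the forms $\beta q^t_j$, using $\poly(T)$ new variables, to pairwise orthogonal forms $\tilde q^t_j$ with $\|\tilde q_j^t\|_\fr^2=3/8$. For each pair $j<l$, take a new variable $\pi$, add $\beta\pi^2$ to the $j$-th form, and add $-\beta\inner{q_j^t,q_l^t}\pi^2$ to the $l$-th. The forms are now orthogonal. Choose $\beta=2^{-\poly(T)}$, the same for all $t$, so that their squared norms are below $3/8$. Each deficit is a sum of $\poly(T)$ powers of two, and each power of two is a sum of at most two squares of powers of two. Adding one new squared variable for each such square removes the deficit.

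\paragraph{Coordinates.}
Let $\nu$ be an integer, to be fixed later, that exceeds a sufficiently large polynomial in $T$. We define spaces $\R^{d_t}$ backwards from $d_L=3$. The first $k_t$ coordinates of $\R^{d_t}$ are its \emph{neurons}. Give each $j\in[d_t]$ a distinct address $(j_1,j_2,j_3,j_4)\in[\nu]^4$, in such a way that different neurons have different pairs $(j_1,j_2)$.

The coordinates of $\R^{d_{t-1}}$ are divided into $20$ \emph{colors}. Color $0$ consists of a block $\bu$ (the $k_{t-1}$ neurons and the padding variables), an \emph{identifier} block in $\R^{\nu^3}$, and blocks $r\in\R^{d_t}$ and $\bar r\in\R^{\nu\times\nu}$. Each color $c=1,\ldots,19$ consists of two arrays $\mu^c,\bar\mu^c\in\R^{\nu\times\nu\times\nu}$. Thus $d_{t-1}\le d_t+41\nu^3$. All dimensions are therefore at most $44L\nu^3\le\nu^4$, and the addresses exist.

For $j\in[d_t]$ define a form of each color by
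\[
\frac{F_j^c}{\sqrt2}=
\begin{cases}
\tilde q^t_j(\bu)+\frac12r_j\bar r_{j_3j_4} & c=0,\ j\text{ a neuron},\\
r_j\bar r_{j_3j_4} & c=0,\ j\text{ not a neuron},\\
\mu^c_{j_1j_3j_4}\,\bar\mu^c_{j_2j_3j_4} & 1\le c\le3,\\
\mu^c_{j_1j_2j_3}\,\bar\mu^c_{j_1j_2j_4} & 4\le c\le19 .
\end{cases}
\]
These forms are orthonormal. Put
\[
Q_j=\frac12\sum_{c=0}^3F_j^c,\qquad B_j=\frac14\sum_{c=4}^{19}F_j^c,\qquad p_t(\ba)=\sum_{j=1}^{d_t}B_j(\ba)Q_j(\ba),\qquad \Psi_t(\ba)=\Big(\frac{F_j^0(\ba)}{\sqrt2}\Big)_{j\in[d_t]} .
\]
The rectangles $\mathrm{supp}(B_j)\times\mathrm{supp}(Q_j)$ are pairwise disjoint. Indeed, if two addresses differ in $(j_1,j_2)$, the two $B$'s have disjoint supports. Otherwise they differ in $(j_3,j_4)$ and at most one is a neuron, so the two $Q$'s have disjoint supports.

Call a vector \emph{plain} if it is zero outside color $0$. The quartic $p_t$ vanishes on plain vectors. Layer $t$ will be forced to choose a multiple of $p_t$, and as a result it will apply $\Psi_t$ to plain vectors.

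For $\ba\in\R^{d_t}$, let $\iota_t(\ba)\in\R^{d_{t-1}}$ be the plain vector with $\bar r\equiv1$, with $r_j=2a_j$ for neurons and $r_j=a_j$ otherwise, and with all other coordinates zero. Then $\Psi_t(\iota_t(\ba))=\ba$. Let $\bo_t\in\R^{d_{t-1}}$ be the indicator vector of the four variables of $F_2^1$ and $F_2^4$. Then $p_t(\bo_t)=1/4$.

A \emph{patch} is a coordinate subspace of $\R^{d_{t-1}}$ spanned by the supports of $B_1,Q_1,B_2,Q_2,B_j,Q_j$, for some $j$, and by any two further coordinates. There are at most $d_0^3$ patches. Each has dimension $\poly(T)$, independently of $\nu$.

\begin{lemma}\label{lem:roles}
One can construct in polynomial time sets $R_t\subset\R^{d_{t-1}}$ of tame vectors, for $1\le t\le L$, each of size at most $\nu^9\poly(T)$, such that with $R_{L+1}=\emptyset$:
\begin{enumerate}
\item $R_t$ contains $\bo_t$ and $\iota_t(R_{t+1})$, and $p_t$ vanishes on $R_t\setminus\{\bo_t\}$.
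\item The tensors $\ba^{\otimes4}$, $\ba\in R_t$, are linearly independent. Their span contains every fully symmetric tensor of order four on a patch.
\item Every $\ba\in R_t$ has at most two nonzero identifier coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a patch $U$, and let $\ba'$ denote its coordinates other than $r_1$. On $U$ we have $p_t=r_1g(\ba')+g'(\ba')$, where $g'$ is a quartic and $g$ is a nonzero multiple of the product of $B_1$ and one variable of $\bar r$. The form $B_1$ has rank greater than two, so it is irreducible. Both irreducible factors of $g$ vanish at $\bo_t$, whereas $g'(\bo_t)=1/4$. Hence $g$ and $g'$ are coprime.

The map $\varphi(\ba')=(g(\ba')\ba',\,-g'(\ba'))$, whose last entry is $r_1$, has degree four and satisfies $p_t\circ\varphi=0$. Let $Z_U$ be the image under $\varphi$ of the nonnegative integer vectors with sum at most $16$. It has size $\poly(T)$.

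Suppose that a quartic form $p$ on $U$ vanishes on $Z_U$. A polynomial of degree at most $16$ is determined by its values on these integer vectors, so $p\circ\varphi=0$. By homogeneity, $p$ vanishes at $r_1=-g'/g$. By Gauss's lemma $p_t|_U$ divides $p$, so $p$ is a scalar multiple of it. If $p$ also vanishes at $\bo_t$, then $p=0$. By duality, the fourth powers of $Z_U\cup\{\bo_t\}$ span all fully symmetric tensors on $U$.

We now construct $R_t$ by downward induction. The fourth powers of $\iota_t(R_{t+1})$ are independent, because a linear map recovers $\ba$ from $\iota_t(\ba)$. Add points of $\bigcup_UZ_U$ as long as independence is preserved. Finally add $\bo_t$. This preserves independence, since $p_t$ vanishes on all the other points. Item 3 holds because no $B_j$ or $Q_j$ involves the identifier block.
\end{proof}

\paragraph{Ordinary inputs.}
Given $\bx$, $\bb^\pm$ and an identifier $\xi\in\R^{\nu^3}$, we define \emph{positions} $\ba_t\in\R^{d_t}$ backwards from $\ba_L=\bg(\bx)/\beta$. The vector $\ba_{t-1}$ is plain. It has neurons $\bu_{t-1}/\beta$, padding variables $0$, identifier $\xi$ and $\bar r\equiv1$. It has $r_j=0$ if $j$ is a neuron, and $r_j=(\ba_t)_j$ otherwise. Then
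\begin{equation}\label{eq:positions}
\Psi_t(\ba_{t-1})=\ba_t,\qquad \ba_0=\ba(\bx,\xi)+\hat\bb .
\end{equation}
Here $\hat\bb$ holds $(\bb^+,\bb^-)/\beta$ in the corresponding neurons and is zero elsewhere, and $\ba(\bx,\xi)$ does not depend on $\bb^\pm$.

\subsection{Stability of a hidden layer}\label{sec:rigid}

\begin{lemma}\label{lem:rigid}
Fix $1\le t\le L$. Consider a family of tame vectors $\ba\in\R^{d_{t-1}}$ that includes $R_t$. Suppose each member has an associated vector $\bv_\ba$, with $|\inner{\bv_\ba,\bv_{\ba'}}-\inner{\ba,\ba'}|\le e$ for all pairs and $e$ small. Put $\bz_\ba=\bv_\ba^{\otimes2}$.

Let $C\supseteq R_t\setminus\{\bo_t\}$ be a subfamily of polynomial size on which $p_t$ vanishes, and whose fourth powers are linearly independent. Let $W=\spn\{\bz_\ba\bz_\ba^\top:\ba\in C\}$. Then:
\begin{enumerate}
\item Every $A\in W$ satisfies $\|A\|_\tr=O_*(\max_{\ba\in C}|A[\bz_\ba,\bz_\ba]|)$.
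\item If $A\in\B\cap W^\perp$ maximizes $A[\bz_{\bo_t},\bz_{\bo_t}]$ over $\B\cap W^\perp$ up to $O_*(e)$, then for all plain members $\ba,\ba'$,
\[
4d_t\,|A|[\bz_\ba,\bz_{\ba'}]=\inner{\Psi_t(\ba),\Psi_t(\ba')}+O_*(e).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrix of the $\bz_\ba\bz_\ba^\top$, $\ba\in C$, is within $O_*(e)$ of that of the $\ba^{\otimes4}$. By independence and Lemma~\ref{lem:facts}(2), its inverse is $O_*(1)$. This proves item 1.

For item 2, note that $R_t$ spans $\R^{d_{t-1}}$, since its fourth powers span every $\be_i^{\otimes4}$. By Lemma~\ref{lem:facts}(3) we may identify $\R^{d_{t-1}}$ with a subspace of the space containing the $\bv_\ba$. Let $\Pi$ be the projection on the span of all $B_j$ and $Q_j$, and let $\Pi^\perp=I-\Pi$. The same lemma gives
\begin{equation}\label{eq:zeta}
\bz_\ba=\ba^{\otimes2}+\zeta_\ba,\qquad \|\zeta_\ba\|^2=O_*(e),\qquad \Pi\zeta_\ba=O_*(e).
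\end{equation}
The last bound holds because $\Pi$ annihilates every term that involves the component of $\bv_\ba$ orthogonal to $\R^{d_{t-1}}$.

\emph{Step 1: a good feasible point.}
Let $\Gamma_0=\sum_j(B_j\otimes Q_j+Q_j\otimes B_j)$ and $A^*=\Gamma_0/(2d_t)$. Then $\Gamma_0^2=\Pi$, $\|A^*\|_\tr=1$ and $\inner{A^*,\ba^{\otimes4}}=p_t(\ba)/d_t$. By \eqref{eq:zeta}, $A^*[\bz_\ba,\bz_\ba]=p_t(\ba)/d_t+O_*(e)$. By item 1, the projection of $A^*$ on $W$ has trace norm $O_*(e)$. Subtracting it and rescaling gives a point of $\B\cap W^\perp$. Hence
\begin{equation}\label{eq:primal}
4d_t\,A[\bz_{\bo_t},\bz_{\bo_t}]\ge1-O_*(e).
\end{equation}

\emph{Step 2: a dual certificate.}
Let $\Gamma=\sum_jB_j\odot Q_j=\Gamma_0+\Gamma_1$, where $\Gamma_1=\sum_jN_{B_j,Q_j}$. The operator $\Gamma_1$ involves only matrix entries whose two indices have different colors, so $\Gamma_1=\Pi^\perp\Gamma_1\Pi^\perp$.

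For symmetric $X$, the product $B_jXQ_j$ depends only on the entries of $X$ in the $j$-th rectangle, and is supported there. The rectangles and their transposes are all disjoint, $\|B_j\|_\spec\le1/4$ and $\|Q_j\|_\spec\le1$. Therefore
\[
\|\Gamma_1X\|_\fr^2=8\sum_j\|B_jXQ_j\|_\fr^2\le8\cdot\tfrac1{16}\cdot\tfrac12\|X\|_\fr^2,
\]
that is, $\|\Gamma_1\|_\spec\le1/2$.

By Lemmas~\ref{lem:roles}(2) and \ref{lem:facts}(2), $\Gamma=\sum_{\ba\in R_t}\gamma_\ba\ba^{\otimes4}$ with $\sum|\gamma_\ba|=O_*(1)$. Taking the inner product with $A^*$ gives $\gamma_{\bo_t}=4d_t$. Put $\tilde\Gamma=\sum_{\ba\in R_t}\gamma_\ba\bz_\ba\bz_\ba^\top$. By \eqref{eq:zeta}, $\tilde\Gamma-\Gamma=O_*(\sqrt e)$ and $\Pi(\tilde\Gamma-\Gamma)\Pi=O_*(e)$. So for a unit vector $Y$ with $\rho=\|\Pi^\perp Y\|$,
\[
|\tilde\Gamma[Y,Y]|\le1-\rho^2/2+O_*(\rho\sqrt e)+O_*(e)\le1-\rho^2/4+O_*(e).
\]
Apply this to the eigenvectors $Y_i$ of $A$, with eigenvalues $\sigma_i$. Since $A\in\B\cap W^\perp$,
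\begin{equation}\label{eq:dual}
4d_t\,A[\bz_{\bo_t},\bz_{\bo_t}]=\inner{A,\tilde\Gamma}\le1-\frac14\sum_i|\sigma_i|\,\|\Pi^\perp Y_i\|^2+O_*(e).
\end{equation}
By \eqref{eq:primal} and \eqref{eq:dual}, the left side is $1+O_*(e)$ and the sum is $O_*(e)$. Thus, for both $A'=A$ and $A'=|A|$,
\begin{equation}\label{eq:blocks}
\Pi^\perp A'\Pi^\perp=O_*(e),\qquad \|A'\Pi^\perp\|_\fr^2=O_*(e),\qquad A'\zeta_\ba=O_*(e).
\end{equation}
The third bound follows from the second and \eqref{eq:zeta}, by writing $\zeta_\ba=\Pi\zeta_\ba+\Pi^\perp\zeta_\ba$.

\emph{Step 3: the relevant entries of $A$ have error $O_*(e)$.}
Let $D=A-A^*$. By \eqref{eq:blocks}, $\inner{A,\ba^{\otimes4}}=A[\bz_\ba,\bz_\ba]+O_*(e)$. Hence $\inner{D,\ba^{\otimes4}}=O_*(e)$ for every $\ba\in R_t$, including $\bo_t$.

Let $Y=O_*(1)$ be a form supported in a single color other than $c$. Splitting $Y$ into monomials writes $F_j^c\odot Y$ as a sum of fully symmetric tensors on patches. By Lemmas~\ref{lem:roles}(2) and \ref{lem:facts}(2), $\inner{D,F_j^c\odot Y}=O_*(e)$. In \eqref{eq:sym}, the term $N_{F_j^c,Y}$ is supported on the range of $\Pi^\perp$, and $\Pi^\perp D\Pi^\perp=O_*(e)$. We conclude that
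\begin{equation}\label{eq:cross}
D[F_j^c,Y]=O_*(e).
\end{equation}

It remains to treat two forms of the same color $c$. Choose $c',c''$ such that $c,c',c''$ are distinct and lie in the same group, $\{0,\ldots,3\}$ or $\{4,\ldots,19\}$. Then $\Pi$ annihilates both $F_j^c-F_j^{c'}$ and $F_l^c-F_l^{c''}$, so
\[
D\big[F_j^c-F_j^{c'},\,F_l^c-F_l^{c''}\big]=O_*(e).
\]
Three of the four terms in this expression are covered by \eqref{eq:cross}. Hence $D[F_j^c,F_l^c]=O_*(e)$ as well. Using $\Pi^\perp A^*=0$, we obtain, for every form $Y=O_*(1)$ of color $0$,
\begin{equation}\label{eq:pinned}
\Pi A\Pi=A^*+O_*(e),\qquad A[\Pi^\perp Y,B_j]=D[Y,B_j]-D[\Pi Y,B_j]=O_*(e).
\end{equation}

\emph{Step 4: from $A$ to $|A|$.}
We compare blocks in the identity $|A|^2=A^2$. By \eqref{eq:blocks} and \eqref{eq:pinned},
\[
(\Pi|A|\Pi)^2=(\Pi A\Pi)^2+O_*(e)=\Pi/(2d_t)^2+O_*(e).
\]
Since $\Pi|A|\Pi$ is PSD, it equals $\Pi/(2d_t)+O_*(e)$. The off-diagonal block gives
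\[
(\Pi^\perp|A|\Pi)(\Pi|A|\Pi)=(\Pi^\perp A\Pi)(\Pi A\Pi)+O_*(e),
\]
and therefore $\Pi^\perp|A|\Pi=\Pi^\perp A\Gamma_0+O_*(e)$.

Let $Y=\ba^{\otimes2}$ and $Y'=\ba'^{\otimes2}$ with $\ba,\ba'$ plain. Then $\Gamma_0Y'$ is a combination of the $B_j$. So \eqref{eq:pinned} gives $|A|[\Pi^\perp Y,\Pi Y']=O_*(e)$, and the same holds with $Y,Y'$ exchanged. Together with \eqref{eq:blocks},
\[
|A|[\bz_\ba,\bz_{\ba'}]=\frac{\inner{\Pi Y,\Pi Y'}}{2d_t}+O_*(e)=\frac1{2d_t}\sum_jQ_j(\ba)Q_j(\ba')+O_*(e).
\]
For plain $\ba$ we have $Q_j(\ba)=\Psi_t(\ba)_j/\sqrt2$, which completes the proof.
\end{proof}

\subsection{First layer}\label{sec:first}

Encode an example as $y(1,\bx)\in\{\pm1\}^{d+1}$, so that negating the encoding of a sample flips its labels. Take a NAND circuit with $J=\poly(T)$ wires that maps an encoded sample $S'$ to $\bb^+=\Acal(S')$ and $\bb^-=\Acal(-S')$. True is $+1$, and the first $J_0=n(d+1)$ wires are the inputs.

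Introduce real variables $\bw=(w_0,\ldots,w_J)$, where $w_0$ stands for the constant $1$. Let $\hat\bb(\bw)$ be the vector $\hat\bb$ of \eqref{eq:positions}, viewed as a linear function of the output wires, and let
\[
H(\bw)=\begin{pmatrix}w_0I_{d_0}&\hat\bb(\bw)\\ \hat\bb(\bw)^\top&2k\beta^{-2}w_0\end{pmatrix}.
\]
If $w_0=1$ and all wires are $\pm1$, then $H(\bw)=P^\top P$ for $P=(I_{d_0}\mid\hat\bb(\bw))$.

Let $\alpha(\bw)$ be the following list of linear forms. For each wire $j$ it contains $w_0+w_j$ and $w_0-w_j$. For each gate $l=\mathrm{NAND}(i,j)$ it contains
\[
w_l+w_i,\qquad w_l+w_j,\qquad w_0-w_i-w_j-w_l .
\]
It has one last form, chosen so that $\Sigma(\bw):=H(\bw)\oplus\mathrm{diag}(\alpha(\bw))$ has trace $\Lambda w_0$. Here $\Lambda\geq 1$ is a power of two, large enough that the last form is nonnegative whenever $w_0=1$ and all wires are $\pm1$. Define
\[
A(\bw)=\frac1{2\Lambda}\begin{pmatrix}0&\Sigma(\bw)\\ \Sigma(\bw)&0\end{pmatrix},\qquad \Lcal=\{A(\bw):\bw\in\R^{J+1}\}.
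\]
If $w_0=1$ and $\bw$ is a correct evaluation of the circuit, then $\Sigma(\bw)\succeq0$. In that case $\|A(\bw)\|_\tr=1$ and $|A(\bw)|=(\Sigma(\bw)\oplus\Sigma(\bw))/(2\Lambda)$.

\begin{lemma}\label{lem:subspace}
One can construct a set $Z_0$ of $O((d_0+J)^2)$ tame vectors such that $\spn\{\bz\bz^\top:\bz\in Z_0\}=\Lcal^\perp$. Moreover, for every linear form $\phi$ with tame coefficients there is a tame vector $\bz[\phi]$ with $\bz[\phi]^\top A(\bw)\bz[\phi]=\phi(\bw)$.
\end{lemma}

\begin{proof}
For $\bz=(\bu,\bv)$ we have $\bz^\top A(\bw)\bz=\bu^\top\Sigma(\bw)\bv/\Lambda$. Let $\mathbf1$ be the indicator vector of the $\alpha$-coordinates. Using the forms $w_0\pm w_j$, choose a vector $\hat\phi$ on these coordinates, depending linearly on $\phi$, with $\inner{\hat\phi,\alpha(\bw)}=\phi(\bw)$. Take $\bz[\phi]=(\Lambda\hat\phi,\mathbf1)$. Let $Z_0$ consist of:
\begin{enumerate}
\item $(\be_i+\be_j,0)$ and $(0,\be_i+\be_j)$, for all $i,j$;
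\item $(\be_i,\be_j)$, for all $i\ne j$ that are not both $H$-coordinates;
\item $(\be_i-\hat\alpha_i,\mathbf1)$ for each $\alpha$-coordinate $i$, and $(\be_i-\hat H_{ij},\be_j+\mathbf1)$ for all $H$-coordinates $i,j$.
\end{enumerate}
Every $A(\bw)$ vanishes on $Z_0$. Conversely, let a symmetric $A$ vanish on $Z_0$. By the first two families, its diagonal blocks are zero and its upper right block has the form $(H'\oplus\mathrm{diag}(\alpha'))/(2\Lambda)$. The map $\phi\mapsto\inner{\hat\phi,\alpha'}$ is linear, so it is evaluation at some $\bw$. The third family then gives $\alpha'=\alpha(\bw)$ and $H'=H(\bw)$.
\end{proof}

\begin{lemma}\label{lem:circuit}
Let $G(\bw)=\sum_{j=0}^{J_0}g_jw_j$, where $|g_j|\ge1$ for all $j$ and $|g_0|\ge1+2\Lambda\sum_{j\ge1}|g_j|$. Let $\bw^*$ be the correct evaluation with $w_0^*=1$ and inputs $\sign(g_0g_j)$. If $A(\bw)\in\B$ maximizes $G$ over $\B\cap\Lcal$ up to $e$, then $A(\bw)=\sign(g_0)A(\bw^*)+O_*(e)$.
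\end{lemma}

\begin{proof}
Negating both $G$ and $\bw$ if necessary, assume $g_0>0$. Put $\Delta=1-w_0$. We have
\[
\Lambda\ge\|\Sigma(\bw)\|_\tr\ge\Lambda w_0+2\sum_i\max(0,-\alpha_i(\bw)).
\]
Thus $\Delta\ge0$ and $\alpha_i(\bw)\ge-\Lambda\Delta$ for all $i$. In particular, $|w_j|\le1+\Lambda\Delta$ for every wire.

Let $e_j=|w_j-w_j^*|$. Then $1-w_j^*w_j\ge e_j-2\Lambda\Delta$, and so
\[
e\ge G(\bw^*)-G(\bw)=g_0\Delta+\sum_{j=1}^{J_0}|g_j|(1-w_j^*w_j)\ge\Delta+\sum_{j=1}^{J_0}e_j .
\]
Consider a gate $l=\mathrm{NAND}(i,j)$. If $w_i^*=-1$, then $1-e_i-\Lambda\Delta\le w_l\le1+\Lambda\Delta$, and similarly if $w_j^*=-1$. If $w_i^*=w_j^*=1$, then $-1-\Lambda\Delta\le w_l\le-1+e_i+e_j+\Lambda\Delta$. In all cases $e_l\le e_i+e_j+\Lambda\Delta$. By induction, $e_l\le3^J\Lambda e$ for every wire.
\end{proof}

\subsection{The embedding}\label{sec:embedding}

\paragraph{Roles.}
Each role has a \emph{level}, is either a constraint or a probe, and has a \emph{base vector}. For $\ba\in\R^{d_0}$ and $c\in\R$, let $[\ba,c]$ be the vector $(\bu,0)$ in which $\bu$ equals $(\ba,c)$ on the $H$-coordinates and is zero elsewhere.
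\begin{itemize}
\item Level $0$ has a constraint for each $\bz\in Z_0$, with base vector $\bz$.
\item Level $0$ has $n$ probes called \emph{readers}. Reader $i$ has base vector $\bz[\phi]$, where $\phi(\bw)$ is the inner product of $(1,\bx)$ with the $i$-th block of input wires. These are the only roles whose base vector depends on $\bx$.
\item Level $0$ has one more probe, with base vector $\bz[\Lambda'w_0]$. Here $\Lambda'=1+2\Lambda J8^{\tau+1}$, and $\tau$ is defined below.
\item Level $t\in[L]$ has a role for each $\ba\in R_t\setminus\iota_t(R_{t+1})$. The role $\bo_t$ is a probe, and the others are constraints. The positions of this role are $\ba_{t-1}=\ba$ and $\ba_{j-1}=\iota_j(\ba_j)$ for $1\le j<t$. Its base vector is $[\ba_0,0]$.
\end{itemize}
Thus $R_t$ is exactly the set of positions $\ba_{t-1}$ of the roles of level at least $t$. The number of roles is $\varrho\le\nu^9\poly(T)$.

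\paragraph{Tags.}
Let $\epsilon_0=\epsilon^2\delta/100$. A tag specifies each role with the same probability, a power of two in $[\epsilon_0/(2\varrho),\epsilon_0/\varrho]$. In that case it also contains a uniform \emph{priority} $\pi\in[\tau]$. With the remaining probability the tag is \emph{ordinary}, and contains a uniform identifier $\xi\in[\tau]^{\nu^3}$. An ordinary input has level $L+1$ and base vector $[\ba(\bx,\xi),1]$.

Take $m=\lceil C_0\varrho\,\epsilon_0^{-2}\log(\varrho/\delta)\rceil$ for a large absolute constant $C_0$. As a function of $\nu$, this is $O(\nu^9\log\nu)$, whereas $\binom{\nu^3}{4}$ has order $\nu^{12}$. We can therefore fix $\nu=\poly(T/\epsilon\delta)$ with $m\le\binom{\nu^3}4$. Let $\tau$ be the least power of two above $20m^2/\delta$.

With probability at least $1-\delta/2$, the tags satisfy all of the following:
\begin{enumerate}
\item[(a)] Every role occurs, and at least $m/2$ examples are ordinary.
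\item[(b)] All priorities are distinct.
\item[(c)] The vectors $(\prod_{i\in U}\xi_i)_{U\subseteq[\nu^3],\,|U|=4}$ of the ordinary examples are linearly independent.
\end{enumerate}
Items (a) and (b) follow from union and Hoeffding bounds. For (c), the earlier vectors lie in a hyperplane. By the Schwartz--Zippel lemma, the next one lies in that hyperplane with probability at most $4/\tau$.

Let $S$ consist of the example of highest priority for each reader. If (a) or (b) fails, let $S$ be the first $n$ examples. The tags are independent of the examples, so $S\sim\Dcal^n$.

\paragraph{Scales.}
Let $\bar\bz_0$ be the base vector, and set $\Phi(\bx,\omega)=s\bar\bz_0$. For an ordinary tag, $s=1$. For a role of level $t$, let $s\in(0,1)$ be a dyadic number with
\[
s^{2^{t+1}}\in[\theta^3,2\theta^3]\ \text{ for a constraint},\qquad s^{2^{t+1}}\in[8^\pi\theta^5,2\cdot8^\pi\theta^5]\ \text{ for a probe}.
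\]
Such a number with $O(L+\log(1/\theta))$ bits can be computed efficiently. Put $\kappa_0=2\Lambda$ and $\kappa_t=4d_t$ for $t\in[L]$, and set
\[
M_0=\theta^{-4},\qquad M_t=\kappa_{t-1}^2\theta^4\quad(1\le t\le L),\qquad M_{L+1}=2\beta^4\kappa_L^2\theta^8,\qquad \eta=\theta^2 .
\]

\subsection{Conclusion of the proof}

Assume (a)--(c), and fix an $\eta$-accurate run. For every pair $(\bx,\omega)$, in the sample or not, define normalized features by $\bar\bv_t=\sqrt{\kappa_t/M_t}\,V_t\bar\bz_t$ and $\bar\bz_{t+1}=\bar\bv_t^{\otimes2}$. By homogeneity and induction on $t$,
\begin{equation}\label{eq:scale}
\sqrt{M_t}\,\bz_t=\theta^{-2}s^{2^t}\bar\bz_t\quad(t\le L),\qquad \sqrt{M_{L+1}}\,\bz_{L+1}=\sqrt2\beta^2s^{2^{L+1}}\bar\bz_{L+1}.
\end{equation}
The regularization term in \eqref{eq:layer} is at most $2\eta$ on the feasible set. Hence $A_t/M_t$ minimizes the loss of Lemma~\ref{lem:linear} up to $3m\theta^2$, with $X_i=M_t\bz_{t,i}\bz_{t,i}^\top$.

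We claim that for a suitable $K=2^{\poly(T/\epsilon\delta)}$, provided $K^{L+1}\theta$ is small, the following hold for $t=0,\ldots,L$:
\begin{align}
|\inner{\bar\bv_t,\bar\bv_t'}-\inner{\ba_t,\ba_t'}|&\le e_t:=K^{t+1}\theta &&\text{for any two inputs of level greater than }t,\label{eq:live}\\
s^{2^{t+1}}\|\bar\bz_{t+1}\|&=O_*(\theta^3)&&\text{for any input of level at most }t.\label{eq:dead}
\end{align}
The positions of ordinary inputs are taken with $\bb^+,\bb^-$ equal to $\Acal(S),\Acal(-S)$ in some order.

Suppose that the claim holds before layer $t$. We always have $s^{2^{t+1}}\|\bar\bz_{t+1}\|\le2\kappa_t(s^{2^t}\|\bar\bz_t\|)^2$. For level $t$ this gives \eqref{eq:dead}, since $\bar\bz_t=O_*(1)$. For lower levels it shows that the quantity in \eqref{eq:dead} does not increase.

By \eqref{eq:scale}, the training examples at layer $t$ are of three kinds.
\begin{itemize}
\item Those of level below $t$ have $X_i=O_*(\theta^2)$.
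\item Probes of level $t$ have $X_i=\theta\rho_i\bar\bz_{t,i}\bar\bz_{t,i}^\top$, with $\rho_i\in[8^{\pi_i},2\cdot8^{\pi_i}]$.
\item Constraints of level $t$, and all examples of higher level, have $X_i=\rho_i\bar\bz_{t,i}\bar\bz_{t,i}^\top$ with $\rho_i\ge1/\theta$. For higher levels this holds because $s^{2^{t+1}}\ge\theta^{5/2}$.
\end{itemize}
Let $I$ consist of the first two kinds and $I'$ of the third. The first kind contributes only $O_*(\theta)$ to the matrix $G$ of Lemma~\ref{lem:linear}. By (b), any nonempty signed sum of probe weights $\rho_i$ has absolute value in $[1,8^{\tau+1}]$, and has the sign of its term of highest priority.

\paragraph{Layer $0$.}
Every matrix of $\Lcal$ vanishes on the vectors $[\ba,c]$. So by (a) and Lemma~\ref{lem:subspace}, $W=\Lcal^\perp$. Lemma~\ref{lem:facts}(2), applied to the tensors $\bz\bz^\top$ with $\bz\in Z_0$, verifies the assumption of Lemma~\ref{lem:linear}.

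The function $\inner{G,A(\bw)}$ satisfies the assumptions of Lemma~\ref{lem:circuit}, and the signs of $g_1,\ldots,g_{J_0}$ are the encoding of $S$. Hence $A_0/M_0=\pm A(\bw^*)+O_*(\theta)$, where $\bw^*$ is the evaluation of the circuit on $S$ or on $-S$. By Lemma~\ref{lem:facts}(1), for base vectors $[\ba,c]$ and $[\ba',c']$,
\[
\inner{\bar\bv_0,\bar\bv_0'}=\inner{\ba+c\hat\bb,\ \ba'+c'\hat\bb}+O_*(\theta).
\]
By \eqref{eq:positions}, this is \eqref{eq:live} for $t=0$.

\paragraph{Layers $1,\ldots,L$.}
Apply Lemma~\ref{lem:rigid} to the inputs of level at least $t$, with positions $\ba_{t-1}$, vectors $\bar\bv_{t-1}$ and $e=e_{t-1}$. Examples with the same role have identical normalized features, and we count them once. Let $C$ consist of $R_t\setminus\{\bo_t\}$ and the ordinary training examples. The quartic $p_t$ vanishes on $C$.

The fourth powers of $C$ are independent. Indeed, products of four distinct identifier coordinates vanish on $R_t$ by Lemma~\ref{lem:roles}(3). So by (c), a linear relation cannot involve an ordinary example, and by Lemma~\ref{lem:roles}(2) it is trivial.

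Lemma~\ref{lem:rigid}(1) now verifies the assumption of Lemma~\ref{lem:linear}. We have $G=g\,\bz_{\bo_t}\bz_{\bo_t}^\top+O_*(\theta)$ with $|g|\ge1$. Therefore $\sign(g)A_t/M_t$ is within $O_*(\theta)$ of a matrix $A$ to which Lemma~\ref{lem:rigid}(2) applies. Inputs of level greater than $t$ have plain positions $\ba_{t-1}$ with $\Psi_t(\ba_{t-1})=\ba_t$. Using Lemma~\ref{lem:facts}(1), we get
\[
\inner{\bar\bv_t,\bar\bv_t'}=\inner{\ba_t,\ba_t'}+O_*(e_{t-1}).
\]
The hidden factor does not depend on $t$, so the claim follows. We now fix $\theta=2^{-\poly(T/\epsilon\delta)}$ so that $e_L=K^{L+1}\theta$ is small enough for all the estimates above and below.

\paragraph{The last layer.}
Let
\[
\Fcal=\{\bx\mapsto\inner{A,\bg(\bx)^{\otimes4}}:A=A^\top\in\R^{9\times9},\ \|A\|_\tr\le2\}.
\]
By \eqref{eq:live} and Lemma~\ref{lem:facts}(3), there is an isometry $E$ with $\beta\bar\bv_L=E\bg(\bx)+O_*(\sqrt{e_L})$ for all ordinary inputs. So by \eqref{eq:scale}, on ordinary inputs every feasible predictor of the last layer is uniformly within $O_*(\sqrt{e_L})$ of a function in $\Fcal$. Every function in $\Fcal$ arises in this way. On roles, every feasible predictor is $O_*(\theta^6)$ by \eqref{eq:dead}. Consequently there is $h_0\in\Fcal$ such that, for all $\bx$ and $\omega$,
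\begin{equation}\label{eq:final}
h(\bx,\omega)=h_0(\bx)\cdot\mathbf 1[\omega\text{ is ordinary}]+O_*(\sqrt{e_L}),
\end{equation}
and $h_0$ minimizes the average loss on the ordinary examples over $\Fcal$ up to $\epsilon_0$.

Condition on the tags and on the examples that have roles. This fixes $\bg$, and the ordinary examples remain i.i.d. The loss of a function in $\Fcal$ is a combination, with bounded coefficients, of a constant number of moments of $(y,\bg(\bx))\in[-1,1]^4$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the empirical and true losses differ by at most $\epsilon_0$ on all of $\Fcal$. In that event,
\[
\ell_\Dcal(h_0)\le\min_{f\in\Fcal}\ell_\Dcal(f)+3\epsilon_0 .
\]

The first coordinate of $\bg$ is $1$. Hence each of $1$, $f_{\bb^+}$, $f_{\bb^-}$ and $f_{\bb^+}f_{\bb^-}$ is a quartic monomial in $\bg$, and is represented by a matrix of trace norm at most $1$. In particular, $f_{\Acal(S)}\in\Fcal$. Roles have total probability at most $\epsilon_0$, so \eqref{eq:final} gives $\ell_\Dcal(h)\le\ell_\Dcal(f_{\Acal(S)})+6\epsilon_0$.

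Now suppose that the hypotheses are $\{\pm1\}$-valued, and let $f^*=\E[y\mid f_{\bb^+},f_{\bb^-}]$. It is a combination of the four functions above. By Parseval's identity, the coefficients can be taken to have $\ell_2$ norm at most $1$, and thus $\ell_1$ norm at most $2$. So $f^*\in\Fcal$. Since $h_0$ is a function of $(f_{\bb^+},f_{\bb^-})$, it follows that $\E(h_0-f^*)^2\le3\epsilon_0$.

Let $\mathcal E$ be the event that $|f^*|>\epsilon/4$ and $|h_0-f^*|\ge|f^*|/2$. It depends only on $(f_{\bb^+},f_{\bb^-})$. It has probability at most $\E[4(h_0-f^*)^2]/(\epsilon/4)^2\le192\epsilon_0/\epsilon^2$. Outside $\mathcal E$, if $|f^*|>\epsilon/4$ and the tag is ordinary, then $\sign\,h=\sign f^*$ by \eqref{eq:final}. This handles the values of $(f_{\bb^+},f_{\bb^-})$ on which $|f^*|$ is large. On the other values, the error term in \eqref{eq:final} might still decide the sign. The following lemma rules this out, and gives the bound for all values at once.

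\begin{lemma}\label{lem:sign}
Suppose that the hypotheses are $\{\pm1\}$-valued, and carry out the construction with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, every $\eta$-accurate run satisfies both $\ell_\Dcal(h)\le\ell_\Dcal(f_{\Acal(S)})+\epsilon$ and $\err_\Dcal(h)\le\err_\Dcal(f_{\Acal(S)})+\epsilon$.
\end{lemma}

\begin{proof}
Call each of the four level sets of $(f_{\bb^+},f_{\bb^-})$ a \emph{cell}. Let $\hat f$ equal, on each cell, the average label of the ordinary examples in it, and $0$ if there are none. Like $f^*$, the function $\hat f$ belongs to $\Fcal$, and it minimizes the empirical loss. The function $h_0$ is within $O_*(\sqrt{e_L})$ of this minimum. Hence $h_0=\hat f+O_*(e_L^{1/4})$ on every cell that contains an ordinary example. On a cell where $\hat f\neq0$ we have $|\hat f|\ge1/m$. There, by \eqref{eq:final}, $\sign\,h=\sign\,h_0$ for all ordinary tags.

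Consider a cell of probability at least $\epsilon/16$. Except with probability $e^{-\Omega(\epsilon m)}$, it contains $m'\ge\epsilon m/64$ ordinary examples. Given $m'$, their labels are i.i.d., so they sum to zero with probability at most $\binom{m'}{\lfloor m'/2\rfloor}2^{-m'}\le1/\sqrt{m'}$. Since $m\ge C_0\epsilon_0^{-2}$, with probability at least $1-\delta/2$ we have $\hat f\ne0$ on all such cells. The remaining cells have total probability at most $\epsilon/4$. Thus $\err_\Dcal(h)\le\err_\Dcal(h_0)+\epsilon/4+\epsilon_0$.

Finally, $h_0$ is constant on cells, and $\sign f^*$ is the best classifier that is constant on cells. Therefore
\[
\err_\Dcal(h_0)\le\err_\Dcal(f^*)+\E|h_0-f^*|\le\err_\Dcal(f_{\Acal(S)})+\sqrt{3\epsilon_0},
\]
where we take $\sign(0)=1$. The added terms sum to less than $\epsilon$.
\end{proof}

\paragraph{Running time.}
By \eqref{eq:scale}--\eqref{eq:dead}, all features and extractors have norm at most $2^{\poly}$. Each layer therefore amplifies rounding errors by at most $2^{\poly}$, and polynomially many bits suffice to compute all features to accuracy $2^{-\poly}$. Program \eqref{eq:layer} can be restricted to the span of the $m$ feature vectors, since projecting on it preserves the predictions and increases neither norm. It is then a convex quadratic program over a trace norm ball of matrices of order at most $m$. The ellipsoid method solves it to accuracy $\eta$ in polynomial time \citep{gls}. The extractors have at most $m$ rows, so all later feature dimensions are at most $m^2$. This completes the proof of Theorem~\ref{thm:main}. \qed

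\section{Proofs of Theorem \ref{thm:parity} and Corollary \ref{cor:hash}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
(1) Split the coordinates into at most $2d/\log_2d$ blocks of size at most $\lceil\log_2d\rceil$. Replace $\bx$ by the list of all parities $\chi_U(\bx)$ with $U$ inside a block. This list has polynomial length.

The training circuit finds a consistent parity by Gaussian elimination, and uses the empty parity if there is none. For each block, it sets $b_U=1$ for the part $U$ of this parity that lies in the block, and $b_U=-1$ for all other $U$. One quadratic layer computes $\sum_U\frac{1+b_U}{2}\chi_U(\bx)$ for each block, and a binary tree multiplies the results. The evaluation depth is at most $\log_2d-\log_2\log_2d+3$.

With probability $1-\delta/2$, a parity consistent with $O((d+\log(1/\delta))/\epsilon)$ examples has square loss at most $\epsilon/2$. Now apply Theorem~\ref{thm:main} with $\epsilon/2$ and $\delta/2$.

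(2) We use the standard dimension argument. The output $h$ is a form of degree $2^{L'}$ in $\Phi(\bx,\omega)$. Hence $\bar h(\bx)=\E_\omega h(\bx,\omega)$ lies in a space of dimension at most $N^{2^{L'}}$ that depends only on $\Phi$. Let $P$ be the orthogonal projection on this space in $L^2(\{\pm1\}^d)$.

By Jensen's inequality, the loss of $\bar h$ is at most that of $h$. So the assumption gives $\E_\Phi\|P\chi\|^2\ge1/4$ for every parity $\chi$. The parities form an orthonormal basis, and summing over them gives $N^{2^{L'}}\ge\E_\Phi\tr(P)\ge2^{d-2}$. For linear predictors, the dimension is at most $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hash}]
All probabilities in Section~\ref{sec:embedding} are dyadic, and a tag is a function of polynomially many uniform bits. Obtain these bits by evaluating at $\bx$ a random polynomial of degree less than $m$ over a sufficiently large field of characteristic two. This gives $m$-wise independent tags $\omega(\bx)$. Put $\Phi'(\bx)=\Phi(\bx,\omega(\bx))$.

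With probability at least $1-\delta$ the $m$ training inputs are distinct. Hence the joint law of the sample and its tags is within total variation distance $\delta$ of the law in Theorem~\ref{thm:main}. The good event in the proof of that theorem depends only on the sample and its tags, and its consequences, including \eqref{eq:final}, hold for all pairs $(\bx,\omega)$.

The distribution of the test tag was used only to bound the probability of a role by $\epsilon_0$. By Markov's inequality, with probability at least $1-\delta$ the inputs $\bx$ for which $\omega(\bx)$ is a role have $\Dcal$-measure at most $\epsilon_0/\delta\le\epsilon^2/100$. With this bound in place of $\epsilon_0$, the added error terms still sum to less than $\epsilon$.
\end{proof}

\end{document}
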